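# Fitness Centrality of directed graphs as the regularization vanishes: asymptotics, existence and complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fitness Centrality of a graph with adjacency matrix $A$ is the positive solution $y(\delta)$ of $y=\delta\mathbf 1+A\,\mathrm{inv}(y)$, where $\delta>0$ is a regularization parameter. We determine its behavior as $\delta\to0$ for every finite directed graph with positive weights. The leading terms are the unique solution of an explicit finite system, and their exponents can encode the values of any stopping simple stochastic game. The unregularized equation has a positive solution exactly when all exponents vanish. For undirected graphs this is known to be a matching condition. For directed graphs with rational weights, we prove that deciding it is polynomial-time Turing equivalent to PosSLP, and so is deciding the limiting order of two nodes. Hardness holds for strongly connected unweighted graphs with out-degrees at most two. The upper bound uses the recent polynomial-time fixed-point algorithm for maps that are nonexpansive in the maximum norm.

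## 1 Introduction

Many centrality measures depend on a parameter, and one way to understand such a measure is to send the parameter to the end of its range. Benzi and Klymko [1] showed that Katz and subgraph centrality then give, under mild assumptions, the degree and eigenvector rankings.

*Fitness Centrality* [2] is a nonlinear measure that descends from the Economic Fitness Complexity algorithm [3]. For a graph with adjacency matrix $A$, it is the positive solution of

$$y_i=\delta+\sum_{j=1}^n \frac{A_{ij}}{y_j},\qquad 1\le i\le n. \tag{1}$$

The parameter $\delta>0$ was added in [4] to stabilize the computation, and it is meant to be small. Deniskin and Benzi [5] recently proved that (1) has a unique positive solution on every weighted directed graph, and that the fixed-point iteration converges to it globally. They view this solution as a substitute for an "ideal solution" with $\delta=0$. This suggests a question: *on a directed graph, does the ideal solution exist, and what does Fitness Centrality approach when it does not?*

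For undirected graphs, answers can be read off from two other subjects. The first is matrix scaling. A positive solution with $\delta=0$ amounts to a positive diagonal matrix $D$ for which $DAD$ is row stochastic. For symmetric $A$, such a $D$ exists exactly when $A$ has total support [6], which can be tested by bipartite matching. For nonsymmetric $A$ there are classical sufficient conditions, such as a positive main diagonal [7].

The second is random matrix theory, since $1/y$ solves the vector Dyson equation on the imaginary axis. For symmetric $A$ with positive permanent, Krüger and Renfrew [8] found the power laws of the solution at $\delta=0$; a special case is due independently to Kolupaiev [9]. Their exponents solve a min-max averaging problem and depend only on the zero pattern of $A$. Huang, Su and Xu [10] study the nonsymmetric equation. Their classification of singularities concerns points where its solution stays bounded, for symmetric or non-backtracking matrices.

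We answer the question for all directed graphs. We characterize the leading terms of $y(\delta)$, which now depend on the weights as well as on the pattern. We show that the unregularized solution exists exactly when all exponents vanish, and that it exists for every choice of weights exactly when the graph has no nonempty semikernel. We then find the complexity of the limit. Deciding existence, boundedness of a score, or the eventual order of two nodes is equivalent to PosSLP, the sign problem for integers given by arithmetic circuits [11]. To our knowledge, PosSLP is not known to lie even in NP. Unless it lies in P, no efficiently checkable criterion can take the place of total support for directed graphs.

Several of our tools have precedents. Our balance condition is a nonsymmetric counterpart of an identity in [8, Section 3]. Games are encoded in the exponents of Puiseux series in [12, 13], and [13] also replaces the formal parameter by a doubly exponential number. Simulating arithmetic with small perturbations is an idea used in [14]. Quadratic convergence of Newton's method is used for reductions to PosSLP in [11, 15]. Finally, our upper bound calls the polynomial-time algorithm for maximum-norm contractions that comes from work of OpenAI; see [16, 17].

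Section 2 fixes the notation. Section 3 describes the limit. Section 4 determines its complexity and ends with the main theorem. Section 5 lists some open questions.

## 2 Preliminaries

We write $\mathbb R_+$ for the positive reals. Products, quotients, functions and inequalities of vectors are taken componentwise, and $\mathrm{inv}(x)=1/x$. The diagonal matrix with diagonal $x$ is $D_x$. As $\delta\to0$, the notation $f\sim g$ means $f/g\to1$, and $f\asymp g$ means that $f/g$ stays between two positive constants.

### 2.1 Graphs and Fitness Centrality

A graph $G$ has vertex set $V=\{1,\dots,n\}$ and adjacency matrix $A\ge0$, with $A_{ij}>0$ exactly when $(i,j)$ is an edge. Graphs are directed, and may have weights and loops. The largest row sum of $A$ is $d_{\max}$.

Let $T(x)=\delta\mathbf 1+A\,\mathrm{inv}(x)$. By [5], for each $\delta>0$ this map has a unique fixed point $y=y(\delta)\in\mathbb R_+^n$, and

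$$\delta\le y_i\le b:=\delta+d_{\max}/\delta. \tag{2}$$

The Jacobian of $x-T(x)$ at $y$ is similar to $I+D_y^{-1}AD_y^{-1}$. It is invertible, because the second summand is nonnegative with row sums $1-\delta/y_i<1$. Hence $y$ is real analytic on $\mathbb R_+$. It is also semialgebraic, so it has a Puiseux expansion at $0$ [18]. By (2),

$$y_i(\delta)\sim c_i\,\delta^{-\alpha_i},\qquad c_i>0,\quad \alpha_i\in\mathbb Q\cap[-1,1]. \tag{3}$$

**Definition 1.** The numbers $\alpha_i$ are the *fitness exponents* of $G$. An *unregularized Fitness Centrality* is a vector $x\in\mathbb R_+^n$ with $x=A\,\mathrm{inv}(x)$.

### 2.2 Complexity notions

A *straight-line program* is a sequence $\nu_0=1,\nu_1,\dots,\nu_s$ in which each later term is specified as the sum, difference or product of two earlier ones. PosSLP asks whether $\nu_s>0$.

We call an algorithm *arithmetic* if, besides ordinary bit operations, it may perform exact field operations and comparisons on rationals at unit cost. A polynomial-time arithmetic algorithm can be simulated in polynomial time with a PosSLP oracle, by storing numerators and denominators as straight-line programs [11].

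**Definition 2.** In each of the following problems, the input graph has rational weights written in binary.

- EXISTENCE: does $G$ have an unregularized Fitness Centrality?
- BOUNDEDNESS: given $i$, does $y_i(\delta)$ stay bounded as $\delta\to0$?
- RANKING: given $i$ and $j$, is $y_i(\delta)>y_j(\delta)$ for all sufficiently small $\delta$?

The next result is quoted in the form given in [17, Lemma 4]; see [16, Theorem 4.1] for the version for contractions. We use it only in Proposition 12.

**Theorem 1** ([16, 17]). *Let $\phi:[-1,1]^n\to[-1,1]^n$ be nonexpansive in the maximum norm. Suppose that an oracle returns dyadic approximations of $\phi$, at dyadic points, to any requested precision. Then a dyadic $w$ with $\|\phi(w)-w\|_\infty\le2^{-q}$ can be found in time polynomial in $n$ and $q$, counting the lengths of all queries and answers.*

## 3 Theoretical aspects of the limit

### 3.1 The leading terms

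Add a vertex $0$, and put $V_0=V\cup\{0\}$, $y_0=1/\delta$, and $A_{i0}=1$ for all $i\in V$. An *arc* is a pair $(i,j)\in V\times V_0$ with $A_{ij}>0$. Equation (1) becomes

$$\sum_{j\in V_0}\frac{A_{ij}}{y_iy_j}=1,\qquad i\in V. \tag{4}$$

Consider any family of monomials $m_i=c_i\delta^{-\alpha_i}$ with $c_i>0$, $\alpha_i\in\mathbb R$ and $m_0=1/\delta$. Set

$$w_{ij}=\frac{A_{ij}}{m_im_j}=\frac{A_{ij}}{c_ic_j}\,\delta^{\alpha_i+\alpha_j}.$$

Call an arc *tight* if $\alpha_i+\alpha_j=0$ and *slack* if $\alpha_i+\alpha_j>0$. The leading-order form of (4) is

$$\sum_{j\in V_0}w_{ij}\to1\qquad\text{for every } i\in V. \tag{L}$$

Equivalently, every arc is tight or slack, and the numbers $P_{ij}=\lim_{\delta\to0}w_{ij}$ have row sums $1$. Thus $P$ defines a Markov chain that moves along the tight arcs and is absorbed at $0$.

Condition (L) does not determine $m$ in general. Call a recurrent class $C\subseteq V$ of $P$ *bipartite* if it splits into two sides $C^+$ and $C^-$ such that the tight arcs from each side lead to the other. Let $\pi$ be its stationary distribution, and let $\sigma_i$ be the sum of $w_{ij}$ over the slack arcs leaving $i$. For $i\in C$ the arc $(i,0)$ is slack, so $\sigma_i>0$. The *balance condition* is

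$$\sum_{i\in C^+}\pi_i\sigma_i\ \sim\ \sum_{i\in C^-}\pi_i\sigma_i\qquad\text{for every bipartite class } C. \tag{B}$$

For each class, this equates two leading exponents and two leading coefficients.

**Theorem 2.** *For every graph, the leading terms (3) are the unique family of monomials that satisfies (L) and (B).*

*Proof.* We first check that the leading terms satisfy both conditions. Condition (L) follows from (4). Put $h_i=\ln(y_i/m_i)$, so that $h\to0$, and fix a bipartite class $C$. For $i\in C$, equation (4) reads

$$\exp(h_i)=\sum_{j\in C}P_{ij}\exp(-h_j)+\sigma_i(1+o(1)).$$

The sum tends to $1$ and $\sigma_i\to0$, so

$$h_i=\ln\sum_{j\in C}P_{ij}\exp(-h_j)+\sigma_i(1+o(1)).$$

Apply the mean value theorem to $\tau\mapsto\ln\sum_jP_{ij}\exp(-\tau h_j)$ on $[0,1]$. The logarithm above equals $-(Qh)_i$, where $Q=Q(\delta)$ is a stochastic matrix on $C$ whose $i$-th row is proportional to $(P_{ij}\exp(-\tau_ih_j))_j$ for some $\tau_i\in[0,1]$. Therefore

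$$h_i+(Qh)_i=\sigma_i(1+o(1)). \tag{5}$$

On $C$, the matrix $Q$ has the same pattern as $P$ and converges to it. Its stationary distribution $\tilde\pi$ therefore converges to $\pi$. Since $Q$ exchanges the two sides,

$$\sum_{i\in C^\pm}\tilde\pi_i(Qh)_i=\sum_{j\in C^\mp}\tilde\pi_jh_j.$$

Multiply (5) by $\tilde\pi_i$ and sum over one side. For either side, the left-hand terms add up to $\sum_{i\in C}\tilde\pi_ih_i$. This proves (B).

For uniqueness, order monomials by their values for small $\delta$. This is a total order. Suppose that $m\ne m'$ both satisfy (L) and (B), and mark the objects attached to $m'$ with primes. Let $\rho>1$ be the largest of the monomials $m_i/m_i'$ and $m_i'/m_i$. Define the disjoint subsets

$$U^\pm=\{i:\ m_i/m_i'=\rho^{\pm1}\}$$

of $V$, and let $U=U^+\cup U^-$, which is nonempty. For every arc $(i,j)$,

$$\begin{aligned} i\in U^+&\ \Longrightarrow\ w_{ij}\le w'_{ij},\ \text{ with equality iff } j\in U^-,\\ i\in U^-&\ \Longrightarrow\ w_{ij}\ge w'_{ij},\ \text{ with equality iff } j\in U^+.\end{aligned} \tag{6}$$

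The rows of $P$ and $P'$ sum to $1$, so (6) forces $P_{ij}=P'_{ij}$ for all $i\in U$. The two families thus have the same tight arcs leaving $U$. On these arcs $w_{ij}=w'_{ij}$, so they lead from $U^\pm$ to $U^\mp$.

Define the *level* of $i\in U^\pm$ as $\pm\alpha_i$. It is constant along tight arcs. The set of vertices of least level in $U$ is therefore closed under tight arcs, and it contains a recurrent class $C$. This is a bipartite class of both $P$ and $P'$, with sides $C^\pm=C\cap U^\pm$ and the same $\pi$.

Write $\Sigma_\pm=\sum_{i\in C^\pm}\pi_i\sigma_i$. By (6) and (B),

$$\Sigma_+\le\Sigma'_+\sim\Sigma'_-\le\Sigma_-\sim\Sigma_+,$$

so $\Sigma'_+-\Sigma_+=o(\Sigma_+)$. Choose a slack arc $(i,j)$ with $i\in C^+$ and $w_{ij}\asymp\Sigma_+$. Every arc makes a nonnegative contribution to $\Sigma'_+-\Sigma_+$, so $w'_{ij}-w_{ij}=o(w_{ij})$. These two monomials are then equal, and (6) gives $j\in U^-$. As the arc is slack, the level of $j$ is $-\alpha_j<\alpha_i$. This contradicts the choice of $C$. ∎

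In particular, (L) and $|\alpha_j|\le1$ imply that every vertex $i$ with an outgoing edge in $G$ satisfies

$$\alpha_i=\max\{-\alpha_j:\ j\in V,\ A_{ij}>0\}. \tag{7}$$

*Example.* Let $A=\begin{pmatrix}1&p\\ q&0\end{pmatrix}$ with $p,q>0$. Checking (L) and (B) gives

$$y_1\sim\begin{cases}\sqrt{q/(q-p)}, & p<q,\\ (p/\delta)^{1/3}, & p=q,\\ (p-q)/\delta, & p>q.\end{cases}$$

In the middle case $\{1,2\}$ is a bipartite class, and the conditions read $m_1m_2=p$ and $1/m_1^2=\delta/m_2$. A single zero pattern thus supports three different exponents.

### 3.2 Existence of the unregularized centrality

**Proposition 3.** *A graph has an unregularized Fitness Centrality if and only if all its fitness exponents vanish. In that case $y(\delta)$ converges to an unregularized Fitness Centrality.*

*Proof.* If $\alpha=0$, then $y(\delta)\to c\in\mathbb R_+^n$, and we can pass to the limit in (1).

Conversely, let $x=A\,\mathrm{inv}(x)$ with $x\in\mathbb R^n_+$. The matrix with entries $S_{ij}=A_{ij}/(x_ix_j)$ is stochastic, and $h=y/x$ satisfies $h_i=\delta/x_i+\sum_jS_{ij}/h_j$. Put $u=\max_i h_i$ and $v=\max_i 1/h_i$. The equations at the largest and smallest components of $h$ give

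$$u\le\frac{\delta}{x_{\min}}+v,\qquad \frac1v\ge\frac{\delta}{x_{\max}}+\frac1u.$$

Hence $uv\,\delta/x_{\max}\le u-v\le\delta/x_{\min}$. It follows that $v^2\le uv\le x_{\max}/x_{\min}$. So $v$ and $u$ stay bounded as $\delta\to0$, which means $\alpha=0$. ∎

We next identify the graphs for which the weights do not matter. A *semikernel* [19] is a set $K\subseteq V$ that spans no edge or loop, and such that every out-neighbor of a vertex of $K$ has an edge into $K$. The following criterion is close in spirit to the dominion condition of nonlinear Perron–Frobenius theory [20].

**Corollary 4.** *A directed graph has an unregularized Fitness Centrality for every choice of positive edge weights if and only if it has no nonempty semikernel.*

*Proof.* Let $K$ be a nonempty semikernel. Give weight $n+1$ to the edges entering $K$, and weight $1$ to the others. Suppose that a solution $x$ exists, and let $i$ maximize $x_i$ over $K$. Every out-neighbor $j$ of $i$ has $A_{ij}=1$ and $x_j\ge(n+1)/x_i$. Then $x_i\le nx_i/(n+1)$, which is impossible.

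Conversely, suppose that $\alpha\ne0$ for some weights, and let $\mu=-\min_{i\in V}\alpha_i$. Every vertex has a tight arc, so a positive exponent is always accompanied by its negative. Hence $\mu>0$ and $\alpha_i\le\mu$ on $V$. Let $K=\{i\in V:\alpha_i=-\mu\}$. If $(i,j)$ is an edge with $i\in K$, then $\alpha_i+\alpha_j\ge0$ forces $\alpha_j=\mu$. Thus $j\notin K$, and a tight arc from $j$ ends in $K$. So $K$ is a nonempty semikernel, and Proposition 3 completes the proof. ∎

### 3.3 Exponents and stochastic games

A *simple stochastic game* has a winning terminal and a losing terminal. Each other position has two successors and belongs to Max, to Min, or to a fair coin. The game is *stopping* if it ends with probability one under all strategies. In that case its value vector is the unique solution of the following equations [21]. The value is $1$ at the winning terminal and $0$ at the losing one. Elsewhere it is the maximum, minimum or average, respectively, of the values of the successors.

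**Proposition 5.** *For every stopping simple stochastic game with $k$ positions, there is a strongly connected, unweighted, loopless graph with $O(k)$ vertices and out-degrees at most two, in which each position $v$ is a vertex with $\alpha_v=2\,\mathrm{val}(v)-1$.*

*Proof.* Let $w$ and $l$ be the winning and losing terminals. Add vertices $a_1,a_2,z_1,\dots,z_k$ and the edges

$$l\leftrightarrow w,\qquad w\to a_1\to a_2\to l,\qquad a_2\to z_1\to\dots\to z_k,$$

together with an edge from $z_i$ to the $i$-th position for each $i$. Then $y_{a_2}\ge1/y_l$, so $y_{a_1}\le\delta+y_l\le2y_l$, and so $y_w\ge3/(2y_l)$. This gives $y_l\le\delta+2y_l/3$, that is, $y_l\le3\delta$. Hence $\alpha_l=-1$ and $\alpha_w=1$.

By (7), a vertex with one outgoing edge negates an exponent, and a vertex with two takes the maximum of two negated exponents. Let $v$ be a position whose successors have exponents $\mu\le\mu'$, in whichever order they occur. With a bounded number of new vertices we obtain each of $\pm\mu$ and $\pm\mu'$. Inserting double negations avoids loops and repeated edges. This implements the positions of Max and Min.

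If $v$ belongs to the coin, add a vertex $v'$ and the edges $v\leftrightarrow v'$, $v\to p$ and $v'\to p'$. Here $p$ and $p'$ are new vertices built so that $\alpha_p=-\mu$ and $\alpha_{p'}=\mu'$. Put

$$r=\delta+1/y_p\asymp\delta^{-\mu},\qquad s=\delta+1/y_{p'}\asymp\delta^{\mu'}.$$

The equations $y_v=r+1/y_{v'}$ and $y_{v'}=s+1/y_v$ give

$$y_v=\frac r2+\sqrt{\frac{r^2}4+\frac rs}.$$

So $\alpha_v=\max\{\mu,(\mu+\mu')/2\}=(\mu+\mu')/2$.

The numbers $(1+\alpha_v)/2$ satisfy the equations of the game, and therefore equal its values. Every vertex reaches a terminal because the game is stopping. The terminals reach every vertex through the path $z_1,\dots,z_k$. ∎

Fair coins simulate any rational probability by rejection sampling. Every rational number in $[-1,1]$ is therefore a fitness exponent of such a graph.

## 4 Computational complexity of the limit

We first prove the lower bound. For the upper bound, we replace the limit by a single doubly exponentially small $\delta$. We then show that Newton's method solves the fixed-point equation inside any small box, and we use Theorem 1 to find the right box.

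### 4.1 The lower bound

A *circuit* is an unweighted acyclic graph with out-degrees at most two and a single vertex $o$ of out-degree zero. Its values are defined by $\xi_o=1$ and $\xi_i=\sum_jA_{ij}/\xi_j$ for $i\neq o$. From values $r$ and $r'$, a bounded number of new vertices produce $1/r$, $r+r'$ and $r/2=1/(1/r+1/r)$.

**Lemma 6.** *Given a straight-line program with $\nu_s\ne0$, one can build in polynomial time a circuit with a vertex $v\ne o$ such that $\xi_v-1$ has the sign of $\nu_s$.*

*Proof.* The Cayley map $r\mapsto(r-1)/(r+1)$ sends the right half-plane onto the unit disk. Let $a$ and $a'$ be the images of $r$ and $r'$. The images of

$$1,\qquad 2,\qquad \frac1r,\qquad \frac1{r+r'}+\frac1{1/r+1/r'},\qquad \frac{r+r'}2$$

are, respectively,

$$0,\qquad \frac13,\qquad -a,\qquad aa',\qquad a\oplus a':=\frac{a+a'-2aa'}{2-a-a'}.$$

Circuits can therefore perform these operations in the disk coordinate. Each of them is holomorphic and preserves the disk, and $a\oplus a'=(a+a')/2+O(|a|^2+|a'|^2)$ near the origin.

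Define holomorphic self-maps $f_k,h_k$ of the disk, starting from $f_0(\zeta)=h_0(\zeta)=\zeta$.

- If $\nu_k=\nu_i\nu_j$, put $f_k=f_if_j$ and $h_k=h_ih_j$.
- If $\nu_k=\nu_i\pm\nu_j$, put $f_k=(f_ih_j)\oplus(\pm f_jh_i)$ and $h_k=(h_ih_j)\oplus0$.

By induction,

$$f_k=\nu_k\beta_k\zeta^{d_k}+O(\zeta^{d_k+1}),\qquad h_k=\beta_k\zeta^{d_k}+O(\zeta^{d_k+1}),$$

where $d_0=\beta_0=1$, $d_k=d_i+d_j$ and $\beta_k\ge\beta_i\beta_j/2$. Thus $d_k\le2^k$ and $\beta_k\ge2^{1-d_k}$.

The function $g=f_s/\zeta^{d_s}$ has modulus at most $1$ by the maximum principle. The Schwarz lemma gives $|g(\zeta)-g(0)|\le2|\zeta|$, while $|g(0)|=|\nu_s|\beta_s\ge2^{1-2^s}$. For $\zeta_0=3^{-2^s}$, the real number $f_s(\zeta_0)$ therefore has the sign of $\nu_s$.

A circuit of size $O(s)$ obtains $\zeta_0$ by squaring $1/3$ repeatedly, and then evaluates all $f_k(\zeta_0)$ and $h_k(\zeta_0)$. Let $v$ be the vertex that represents $f_s(\zeta_0)$. ∎

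**Proposition 7.** *PosSLP reduces in polynomial time to each of EXISTENCE, BOUNDEDNESS and RANKING. The reductions are many-one, and they produce strongly connected, unweighted, loopless graphs with out-degrees at most two.*

*Proof.* Replacing $\nu_s$ by $2\nu_s-1$, we may assume that $\nu_s\ne0$. Take the circuit of Lemma 6, and let $\lambda=\xi_v\ne1$.

Make two copies $i^+,i^-$ of each vertex. Replace each edge $i\to j$ by $i^+\to j^-$ and $i^-\to j^+$. Add a vertex $p$ and the edges

$$o^+\to p\to o^-\to o^+,\qquad o^+\to v^-.$$

Keep only the vertices reachable from $o^+$. All of them reach $o^+$, so the graph is strongly connected.

Consider the unregularized equation, and let $x_{o^+}=t$. The equations at the other vertices are equivalent to $x_p=t$ and $x_{i^\pm}=t^{\pm1}\xi_i$. The equation at $o^+$ becomes

$$t=\frac1t+\frac t\lambda,$$

which has a positive solution exactly when $\lambda>1$.

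Suppose that $\lambda>1$. By Proposition 3, $y(\delta)$ converges to this solution. In particular $y_{o^+}$ is bounded. Moreover $y_{v^-}\to\lambda/t$ and $y_{o^-}\to1/t$, so $y_{v^-}>y_{o^-}$ for small $\delta$.

Suppose that $\lambda<1$, and let $a=\alpha_{o^+}$. By (7), $\alpha_p=a$, $\alpha_{i^\pm}=\pm a$, and $a=\max\{a,-a\}\ge0$. Proposition 3 excludes $a=0$. If $0<a<1$, the slack arcs are exactly $(o^+,p)$ and the arcs to $0$. Condition (L) then gives $c_{i^\pm}=c_{o^+}^{\pm1}\xi_i$ and $c_{o^+}=c_{o^+}/\lambda$, which is impossible.

So $a=1$, and $y_{o^+}\asymp y_p\asymp1/\delta$. The equation at $o^+$ gives $1/y_{v^-}=y_{o^+}-O(\delta)$. Consequently, for small $\delta$,

$$y_{v^-}=\frac1{y_{o^+}}+O(\delta^3)<\frac1{y_{o^+}}+\delta=y_{o^-}.$$

Thus EXISTENCE, BOUNDEDNESS at $o^+$, and RANKING for $(v^-,o^-)$ all have a positive answer exactly when $\nu_s>0$. ∎

### 4.2 A sufficiently small value of $\delta$

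**Lemma 8.** *There is an absolute integer constant $\kappa\ge2$ with the following property. Let $G$ have rational weights and encoding length $N\ge n$, and put $D=2^{\kappa N}$.*

1. *Either $y_i-y_j$ vanishes identically, or $|y_i-y_j|\ge2^{-D-1}\delta^D$ for all $0<\delta\le2^{-D-1}$.*
2. *The denominator of $\alpha_i$ is at most $D$, and $|\log_2y_i(2^{-L})-\alpha_iL|\le D$ for all $L\ge4D^3$.*

*Proof.* Let $\varphi$ be $y_i$ or $y_i-y_j$. The curve $\{(\delta,\varphi(\delta)):\delta>0\}$ is defined by an existential formula with $2n$ quantified variables, namely $y$ and $\mathrm{inv}(y)$. Its polynomials have degree at most two and integer coefficients of $O(N)$ bits. By quantifier elimination [18, Theorem 14.16], the curve has a quantifier-free description by integer polynomials whose degrees and bit sizes are $2^{O(N)}$.

The curve has empty interior, so each of its points is a zero of a nonzero polynomial in this description. One of these polynomials vanishes at uncountably many points of the curve, and hence on all of it by analyticity. For suitable $\kappa$ we obtain a nonzero $Q\in\mathbb Z[\delta,t]$ with $Q(\delta,\varphi(\delta))\equiv0$. Its degree is at most $D$, and the absolute values of its coefficients sum to at most $2^D$.

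For the first claim, let $\varphi=y_i-y_j\not\equiv0$. By analyticity we may divide $Q$ by a power of $t$, and write $Q=q(\delta)+tQ_1(\delta,t)$ with $q\ne0$. For $\delta\le2^{-D-1}$ the lowest term of $q$ dominates, and $|q(\delta)|\ge\delta^D/2$. If $|\varphi|\le1$, then $|Q_1(\delta,\varphi)|\le2^D$, and the claim follows.

For the second claim, let $\varphi=y_i$, $\delta=2^{-L}$ and $u(L)=\log_2y_i$. Evaluate at $(\delta,y_i)$ the monomials that occur in $Q$, without their coefficients. Since $Q$ vanishes there, the largest is at most $2^D$ times the second largest. Hence

$$|k\,u(L)-k'L|\le D$$

for some integers $(k,k')\ne(0,0)$ of absolute value at most $D$. If $L>D$, then $k\ne0$. So $u(L)/L$ is within $D/L$ of a fraction with denominator at most $D$.

Distinct fractions of this kind differ by at least $1/D^2$, whereas $D/L\le1/(4D^2)$ for $L\ge4D^3$. By continuity, the fraction is the same for all such $L$. Letting $L\to\infty$ identifies it as $\alpha_i$. ∎

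### 4.3 Newton's method in a box

Fix $\delta>0$, and let $F=T\circ T$. This map is order preserving and takes values in $[\delta,b]^n$. We use the complete metric

$$\mathrm{dist}(x,x')=\max_i|\log_2(x_i/x_i')|$$

and the constant $\gamma=\delta/b$, which also governs the convergence bound in [5].

A *restriction* of $F$ to a nonempty set $W\subseteq V$ is a map $\Phi:\mathbb R_+^W\to\mathbb R_+^W$ obtained by fixing the variables outside $W$ at positive values and keeping the components in $W$. The choice $W=V$ gives $F$ itself.

**Lemma 9.** *Every restriction $\Phi$ has the following properties.*

1. *The components of $\Phi$ and of $\mathrm{inv}\circ\Phi\circ\mathrm{inv}$ are concave.*
2. *$\Phi'(x)\ge0$ and $\Phi'(x)x\le\Phi(x)-\delta\mathbf 1$.*
3. *$\mathrm{dist}(\Phi(x),\Phi(x'))\le(1-\gamma)\,\mathrm{dist}(x,x')$.*

*Proof.* All three properties pass to restrictions, so we consider $F$. The function $(\delta+\sum_jA_{ij}/x_j)^{-1}$ is a positive multiple of a weighted harmonic mean of $1,x_1,\dots,x_n$. Hence $\mathrm{inv}\circ T$ has concave components. The first property follows from the identities

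$$F=\delta\mathbf 1+A\,(\mathrm{inv}\circ T),\qquad \mathrm{inv}(F(\mathrm{inv}(u)))=(\mathrm{inv}\circ T)(\delta\mathbf 1+Au).$$

Next, $F'(x)=AD_{T(x)}^{-2}AD_x^{-2}\ge0$, and

$$F'(x)x=AD_{T(x)}^{-2}\,(T(x)-\delta\mathbf 1)\le F(x)-\delta\mathbf 1.$$

In logarithmic coordinates the Jacobian of $F$ is therefore nonnegative, with row sums at most $1-\delta/b$. This gives the third property. ∎

Let $z$ be the unique fixed point of a restriction $\Phi$, and suppose that $x\ge\Phi(x)$. The iterates of $\Phi$ from $x$ decrease to $z$, so $x\ge\Phi(x)\ge z$. Put $H(x)=\max_ix_i/z_i$.

The matrix $J=\Phi'(x)\ge0$ satisfies $Jx<x$, so $(I-J)^{-1}$ exists and is nonnegative. The *Newton step* is

$$x^+=x-p,\qquad p=(I-J)^{-1}r,\qquad r=x-\Phi(x).$$

The first part of the next lemma is the classical monotonicity of Newton's method [22, Section 13.3]. The second part uses concavity in the reciprocal variables.

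**Lemma 10.** *Suppose that $x\ge\Phi(x)$.*

1. *We have $z\le x^+\le x$, and $\Phi(x-tp)\le x-tp$ for $0\le t\le1$.*
2. *We have $1-1/H(x^+)\le(1-1/H(x))^2$. If $x^+\ge\frac23x$, then $H(x)\le2$.*

*Proof.* Clearly $p\ge0$. Concavity gives $z\le\Phi(x)+J(z-x)$, that is, $r\le(I-J)(x-z)$. Hence $p\le x-z$. Concavity also gives

$$\Phi(x-tp)\le\Phi(x)-tJp=x-tp-(1-t)r,$$

which completes the first part.

Write $f=\Phi(x)$, $H=H(x)$ and $\omega=x^2/z-x$. The tangent inequality for $\mathrm{inv}\circ\Phi\circ\mathrm{inv}$ at $1/x$, evaluated at $1/z$, is

$$\frac1z\le\frac1f+\frac{J\omega}{f^2}.$$

Thus $J\omega\ge f^2/z-f$, and

$$(I-J)\omega\le r\left(\frac{x+f}z-\mathbf 1\right)\le(2H-1)\,r.$$

It follows that $p\ge\omega/(2H-1)$. With $h_i=x_i/z_i$, this means

$$\frac{x_i^+}{z_i}\le\frac{h_i(2H-h_i)}{2H-1}\le\frac{H^2}{2H-1},$$

which is the claimed bound on $H(x^+)$. At an index with $h_i=H$ we get $x_i^+/x_i\le H/(2H-1)$, and this is less than $2/3$ if $H>2$. ∎

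For $g\in\mathbb R_+^n$, let $\Pi_g$ be the componentwise projection onto the box $[\frac56g,\frac65g]$. In logarithmic coordinates each component of $\Pi_g(x)$ is a median of three numbers, so

$$\mathrm{dist}(\Pi_g(x),\Pi_{g'}(x'))\le\max\{\mathrm{dist}(g,g'),\mathrm{dist}(x,x')\}. \tag{8}$$

In particular $\Pi_g\circ F$ is a contraction with factor $1-\gamma$. Let $R(g)$ be its fixed point.

**Proposition 11.** *The map $R$ has the following properties.*

1. *It is nonexpansive for $\mathrm{dist}$.*
2. *If $\mathrm{dist}(R(g),g)\le1/4$, then $R(g)=y$.*
3. *For every integer $K\ge1$, a vector $x$ with $\mathrm{dist}(x,R(g))\le2^{1-2^K}/\gamma$ can be computed from $A$, $\delta$ and $g$ with $O(n^4K)$ field operations and comparisons.*

*Proof.* By (8), the number $\Delta=\mathrm{dist}(R(g),R(g'))$ is at most $\max\{\mathrm{dist}(g,g'),(1-\gamma)\Delta\}$. This proves the first claim.

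Since $1/4<\log_2(6/5)$, the hypothesis of the second claim puts $R(g)$ in the interior of the box. The projection is then inactive, so $R(g)$ is the fixed point $y$ of $F$.

For the third claim, start from $x=\frac65g$. At each step define

$$S_{\rm lo}=\{i:x_i=\tfrac56g_i\},\qquad S_{\rm up}=\{i:F(x)_i>x_i\},\qquad W=V\setminus(S_{\rm lo}\cup S_{\rm up}).$$

We maintain the invariant that $x$ lies in the box and that $x_i=\frac65g_i$ on $S_{\rm up}$. It implies that $\Pi_g(F(x))_i=x_i$ outside $W$. If $W$ is empty, then $x=R(g)$ and we stop. Otherwise, restrict $F$ to $W$ using the current values of the other coordinates, and compute the Newton direction $p$. On $W$, replace $x$ by $x-tp$, with the largest $t\le1$ that keeps $x$ in the box.

After the step, $F(x)_i\le x_i$ still holds on $W$ by Lemma 10, and on $S_{\rm lo}$ by monotonicity. Hence $S_{\rm up}$ can only shrink, $S_{\rm lo}$ can only grow, and the invariant persists. A step with $t<1$ enlarges $S_{\rm lo}$.

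At most $2n$ steps change these sets. Within $(2n+1)K$ steps, we therefore either stop or complete $K$ consecutive steps that change neither set. In the latter case we stop after those $K$ steps.

These are full Newton steps for a single restriction $\Phi$. The first of them has $x^+\ge\frac{25}{36}x\ge\frac23x$. By Lemma 10, $H\le2$ before these steps, and $1-1/H\le2^{-2^K}$ after them.

At the end, $z_i\le F(x)_i\le\Pi_g(F(x))_i\le x_i$ for $i\in W$. Therefore

$$\mathrm{dist}(x,\Pi_g(F(x)))\le\log_2H\le2^{1-2^K},$$

and the contraction property gives the stated error. Each step costs $O(n^3)$ operations. ∎

### 4.4 Proof of the upper bound

**Proposition 12.** *Given a graph with rational weights and positive integers $L$ and $M$ written in binary, a polynomial-time arithmetic algorithm computes a vector $x$ with $\mathrm{dist}(x,y(2^{-L}))\le2^{-M}$.*

*Proof.* Compute $\delta=2^{-L}$ by repeated squaring. Choose an integer $B$ of polynomial bit length with $[\delta,b]\subseteq[2^{-B},2^B]$, so that $\gamma\ge2^{-2B}$. Each $R(g)_i$ lies between $g_i$ and $F(R(g))_i$. Hence

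$$\phi(w)=B^{-1}\log_2R(2^{Bw})$$

maps $[-1,1]^n$ into itself. It is nonexpansive by Proposition 11.

We evaluate $\phi$ at a dyadic point $w$, to precision $2^{-s}$, in three stages.

1. Compute a rational vector $g$ with $\mathrm{dist}(g,2^{Bw})\le2^{-s-2}$. The integer parts of $Bw$ are handled by repeated squaring, and the fractional parts by ordinary numerical approximation.
2. Approximate $R(g)$ within distance $2^{-s-2}$, using Proposition 11 with $2^K\ge2B+s+3$.
3. Find the binary exponent and the first $s+O(1)$ bits of each component by binary search. Use them to approximate its logarithm within $2^{-s-2}$, then divide by $B$ and round.

We can take $K=O(\log(B+s))$, so all three stages run in polynomial time.

Theorem 1 now yields $w$ with $\|\phi(w)-w\|_\infty\le1/(16B)$. Compute $g$ with $\mathrm{dist}(g,2^{Bw})\le1/16$. Then $\mathrm{dist}(R(g),g)\le3/16$, so $R(g)=y$. A last application of Proposition 11, with $K=\lceil\log_2(2B+M+1)\rceil$, gives $x$. ∎

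The following theorem collects the results of Sections 3 and 4.

**Theorem 13 (Main result).** *Let $G$ be a finite directed graph with positive edge weights.*

- *The leading terms $c_i\delta^{-\alpha_i}$ of its Fitness Centrality are the unique solution of (L) and (B).*
- *An unregularized Fitness Centrality exists if and only if $\alpha=0$, and then $y(\delta)$ converges to one.*

*For graphs with rational weights written in binary, the following also hold.*

- *The exponents can be computed exactly in polynomial time with a PosSLP oracle.*
- *EXISTENCE, BOUNDEDNESS and RANKING are each polynomial-time Turing equivalent to PosSLP. This remains true for strongly connected, unweighted, loopless graphs with out-degrees at most two.*

*Proof.* The first two statements are Theorem 2 and Proposition 3, and the lower bounds are Proposition 7.

For the upper bounds, take $D$ from Lemma 8, and put

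$$L=4D^3,\qquad \delta=2^{-L},\qquad \eta=2^{-D-1}\delta^D.$$

Choose a positive integer $M$ of polynomial bit length with $2^{-M}b\le\eta/8$. Compute $x$ by Proposition 12. Then $|x_i-y_i(\delta)|\le\eta/8$ for all $i$.

By Lemma 8, either $y_i-y_j$ vanishes identically, or it has constant sign on $(0,\delta]$ and modulus at least $\eta$ at $\delta$. So the answer to RANKING is yes exactly when $x_i-x_j>\eta/2$.

Find $\lfloor\log_2x_i\rfloor$ by binary search. By Lemma 8 again,

$$\left|\frac{\lfloor\log_2x_i\rfloor}L-\alpha_i\right|\le\frac{D+2}L<\frac1{2D^2}.$$

Thus $\alpha_i$ is the fraction nearest to $\lfloor\log_2x_i\rfloor/L$ among those with denominator at most $D$, and continued fractions recover it in polynomial time. Finally, BOUNDEDNESS asks whether $\alpha_i\le0$, and EXISTENCE asks whether $\alpha=0$. ∎

*Remark 1.* In Proposition 7 the exponent of $o^+$ is either $0$ or $1$. Approximating a fitness exponent with additive error less than $1/2$ is therefore already PosSLP-hard.

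*Remark 2.* Theorem 1 comes from recent preprints, and it serves only to find the box. Without it, one can guess a floating-point vector $g$ with $\mathrm{dist}(g,y)\le1/16$, which has polynomial length, and verify the guess with Proposition 11. The three problems thus lie in $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$ independently of that theorem.

## 5 Conclusions and open questions

For $\delta>0$, one convergence theorem covers undirected and directed graphs alike [5]. At $\delta=0$ the two cases separate. Existence is a matching condition for undirected graphs, while for directed graphs it is exactly as hard as determining signs in exact arithmetic. In both cases, conditions (L) and (B) describe the behavior of the centrality to leading order.

Several questions remain.

- What is the complexity of RANKING on undirected graphs? Our upper bound applies, but the circuits of Lemma 6 need one-way edges.
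- The algorithm of Proposition 12 is not meant for numerical use. Can (L) and (B) be solved quickly on the directed networks that arise in applications?
- When no unregularized solution exists, some iterates of $x\mapsto A\,\mathrm{inv}(x)$ may grow or decay polynomially in the number of steps. Are their rates determined by the fitness exponents?
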